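\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\DSM}{\mathcal{D}}
\newcommand{\CER}{\mathrm{CorrER}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse and Heterogeneous Graph Matching via Soft Seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FAQ algorithm matches two graphs by Frank--Wolfe ascent on an indefinite relaxation, so its output depends on where it starts. Fang, Sussman and Lyzinski showed that a start with $n^{1/2+\delta}$ correct matches leads to the truth, for fairly dense correlated graphs that satisfy a drift assumption. We remove both restrictions. If the edge probabilities lie in an interval of length $\Delta$ and the edge covariances are at least $C$, then with high probability FAQ converges from every doubly stochastic matrix whose trace exceeds $(1+\epsilon)n\Delta^2/(\Delta^2+2C)$ plus an explicit noise term. The first term is sharp: just below it there can be spurious local maxima. In sparse homogeneous graphs a vanishing fraction of correct matches suffices down to the information-theoretic threshold, even if the errors are adversarial. For diffuse starts that do not depend on the graphs, such as vertex partitions, a trace of order $\log n$ gives convergence in one step, again with no drift assumption.
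\end{abstract}

\section{Introduction}

Two networks on the same population can be compared vertex by vertex only after their vertex sets have been aligned. Given adjacency matrices $A$ and $B$, graph matching estimates the alignment by a permutation matrix $P$ that minimizes $\|A-PBP^T\|_F^2$. This problem is NP-hard. A standard heuristic is the FAQ algorithm \cite{FAQ}, which performs local ascent over the doubly stochastic matrices. Uncertain prior knowledge of the alignment can be encoded in the initial matrix, a practice known as soft seeding.

Fang, Sussman and Lyzinski \cite{FSL} analyzed soft seeding for correlated \ER{} graphs whose true alignment is the identity. Their main theorem says that FAQ finds the identity in two steps from any convex combination of permutations that each have at least order $n^{1/2+\delta}$ fixed points. It leaves three questions open. First, the theorem assumes a drift inequality which fails even for simple blockmodels (Remark~\ref{rem:compare}). What is true for arbitrary edge probabilities? Second, it is vacuous when the degrees are below $\sqrt n$. What happens in sparser graphs? Third, the simulations in \cite{FSL} suggest that starts built from vertex partitions need a trace of smaller order than $\sqrt n$. Is this so?

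We answer all three questions for the unmodified algorithm. After describing FAQ and the model (Section~\ref{sec:back}) and earlier work on seeds (Section~\ref{sec:seeds}), we state our results in Section~\ref{sec:theory}. Theorem~\ref{thm:het} is a convergence guarantee that is uniform over the start and holds down to logarithmic degrees. Corollary~\ref{cor:trace} and Theorem~\ref{thm:trap} identify the sharp trace threshold for arbitrary edge probabilities, and Theorem~\ref{thm:log} reduces the trace to order $\log n$ for diffuse starts. The proofs are in the Appendix.

\section{Background}\label{sec:back}

All matrices are $n\times n$ with $n\ge3$. We write $\PM$ for the permutation matrices, $\DSM$ for their convex hull, the doubly stochastic matrices, and $J=\one\one^T$ for the all-ones matrix. The matrix $P$ represents the permutation $\pi$ if $P_{i\pi(i)}=1$ for all $i$. For a matrix $M$, the column vector $M_i$ is its $i$th row, $\diag(M)$ is its diagonal as a vector, $\|M\|$ is its operator norm and $\|M\|_{\max}$ is its largest absolute entry. The Hadamard product is denoted by $\circ$. Positive semidefinite matrices are symmetric by definition.

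\subsection{Fast Approximate QAP Algorithm}

FAQ applies the Frank--Wolfe method to $f(D)=\tr(ADBD^T)$ on $\DSM$. One step from $D^j$ has two parts.
\begin{enumerate}
\item Choose a \emph{search direction} $Q\in\PM$ that maximizes $\tr(AD^jBQ^T)$. This is a linear assignment problem.
\item Let $D^{j+1}$ maximize $f$ on the segment from $D^j$ to $Q$.
\end{enumerate}
Ties may be broken arbitrarily. We say that FAQ \emph{converges in $T$ steps} if $D^j=I$ for all $j\ge T$.

\subsection{Model}

\begin{definition}
Let $\Lambda,R\in[0,1]^{n\times n}$ be symmetric. We write $(A,B)\sim\CER(\Lambda,R)$ if $A$ and $B$ are symmetric with zero diagonal, the pairs $(A_{ij},B_{ij})$ with $i<j$ are independent, and $A_{ij},B_{ij}$ are Bernoulli$(\Lambda_{ij})$ variables with correlation $R_{ij}$.
\end{definition}

The true alignment is $I$, and the loss of $D\in\DSM$ is $\ell(D)=n-\tr(D)$. Let $S_{ij}=R_{ij}\Lambda_{ij}(1-\Lambda_{ij})$ be the edge covariances and let $0<C\le\min_{ij}S_{ij}$. Set
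\[
p=\max_{ij}\Lambda_{ij},\qquad \Delta=p-\min_{ij}\Lambda_{ij},\qquad
\tau=\frac{\Delta^2}{\Delta^2+2C},\qquad \kappa=\frac{\Delta^2+\max_{ij}S_{ij}}{C}\ge1 .
\]
All parameters may depend on $n$. Taking $C=\min_{ij} S_{ij}$, we have $\kappa=1$ in the homogeneous model, and $\kappa=O(1)$ whenever $C$ is of order $p$.

The noise level will be described by a single number. With $h(x)=(1+x)\log(1+x)-x$, let $\psi$ be the least number such that
\begin{equation}\label{eq:psi}
\psi\ge1\qquad\text{and}\qquad np^2\,h\!\left(\frac{\psi}{np^2}\right)\ge\log n .
\end{equation}
The bounds $x^2/(2+2x/3)\le h(x)\le x^2/2$ give
\begin{equation}\label{eq:psib}
p\sqrt{2n\log n}\le\psi\le p\sqrt{2n\log n}+\log n .
\end{equation}
Since $h(x)\ge x\log x-x$, we also have $\psi=o(\log n)$ if $np^2=o(\log n)$, and $\psi=O(1)$ if $p\le n^{-1/2-c}$ for a fixed $c>0$.

\section{Seeds}\label{sec:seeds}

\subsection{Hard Seeds}

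Hard seeds are pairs that are known to be correct. They can be imposed as constraints in FAQ \cite{SGM}. Order $\log n$ of them suffice in dense \ER{} graphs \cite{LFP}, and large neighborhoods make small seed sets effective in sparse graphs \cite{MX}. A nearly complete, error-free matching can be finished at the information-theoretic threshold; see \cite{MWXY}, and \cite{FN} for blockmodels. Specialized polynomial-time algorithms need no seeds in many regimes \cite{MRT,MWXY,DL,DFW}, but their analysis does not address FAQ or its relaxation.

\subsection{Soft Seeds}

When the initial matching has errors, it matters whether they can depend on the graphs. Independent errors in homogeneous graphs are studied in \cite{KHG,LS,YXL}. At constant correlation, Yu, Xu and Lin \cite{YXL} show that matching by common neighbors succeeds with order $\max\{\sqrt{n\log n},\,p^{-1}\log n\}$ correct pairs. Their two-hop algorithm needs fewer pairs in very sparse graphs, but still at least order $\sqrt{n\log n}$.

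Apart from \cite{FSL}, the guarantees we know for graph-dependent starts require a linear number of correct pairs. Mao, Rudelson and Tikhomirov \cite[Theorem 2.4]{MRT} refine a matching with a constant fraction of errors in sparse homogeneous graphs with small noise. Araya, Braun and Tyagi \cite[Theorem 3]{ABT} analyze the projected power method in the Gaussian model from $(1-c)n$ correct pairs, with $c$ small. For heterogeneous graphs, the global maximum of the relaxation is identified in \cite{Relax}, and \cite{LSu} studies the effect of centering on the discrete optimum. Neither result says which starts lead to that optimum.

Soft seeds need not be permutations. Suppose that each graph is split into $s$ labeled classes of size $n/s$. Following \cite{FSL}, put $D^0_{ij}=s/n$ if vertex $i$ of the first graph and vertex $j$ of the second have the same label, and $D^0_{ij}=0$ otherwise. We call this a \emph{partition start}. If a fraction $\beta$ of the vertices get the same label in both graphs, then $\tr(D^0)=\beta s$ and $\|D^0\|_F^2=s$.

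\section{Theoretical guarantees in FAQ}\label{sec:theory}

Throughout, $\epsilon\in(0,1/2]$ is fixed and $K$ is a sufficiently large constant that depends only on $\epsilon$. We begin with the homogeneous model.

\begin{theorem}\label{thm:hom}
Let $(A,B)\sim\CER(pJ,rJ)$ and $C=rp(1-p)$, and suppose $(n-1)C\ge(1+\epsilon)\log n$. With probability $1-O(n^{-\epsilon/2})$, FAQ converges in $O(\log n)$ steps from every $D^0\in\DSM$ with $\tr(D^0)\ge K\psi/C$, and in two steps from every $D^0\in\DSM$ with $\tr(D^0)\ge K\psi/C^2$.
\end{theorem}

For $p\le1/2$, the trace required is $O(\sqrt{n\log n}/r)$ if $np^2\ge\log n$, and $O(1/(rp))$ if $p\le n^{-1/2-c}$. The second bound is smaller by a factor of $\log n$ than the common-neighbor bound of \cite{YXL}, although here the start may be chosen after seeing the graphs. If $np^2=o(\log n)$, the trace required is $o(n)$ and the density assumption is optimal: for $nC\le(1-\epsilon)\log n$, no estimator recovers the alignment from the two graphs \cite{CK,WXY}.

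Theorem~\ref{thm:hom} is a special case of a heterogeneous result. For $D,E\in\DSM$ define
\begin{align*}
g(D,E)&=\tr\big(ADB(I-E)^T\big),\\
\bar g(D,E)&=\tr\big(\Lambda D\Lambda(I-E)^T\big)+\sum_{i,j}S_{ij}(1-E_{ii})D_{jj}.
\end{align*}
Every search direction $Q$ at $D$ has $g(D,Q)\le0$, and $\bar g$ equals $\Ex g$ up to a small error. We call
\[
\gamma(D)=\min_{Q\in\PM\setminus\{I\}}\frac{\bar g(D,Q)}{\ell(Q)}
\]
the \emph{drift} of $D$. It is a deterministic concave function of $D$.

\begin{theorem}\label{thm:het}
Let $(A,B)\sim\CER(\Lambda,R)$ and $L=K\kappa(\psi+\kappa^2)$. Suppose that
\begin{equation}\label{eq:stand}
Cn\ge L\qquad\text{and}\qquad \min_i\sum_{j\ne i}S_{ij}\ge(1+\epsilon)\log n .
\end{equation}
With probability $1-O(n^{-\epsilon/2})$, the following holds simultaneously for all $D^0\in\DSM$ with
\begin{equation}\label{eq:drift}
\gamma(D^0)\ge\max\{\epsilon C\tr(D^0),\,L\}.
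\end{equation}
Every iterate after $D^0$ is a permutation matrix, and FAQ converges in at most $2+2\log n/\log(4Cn/L)$ steps. If also $\gamma(D^0)\ge K(\psi+\kappa)/C$, it converges in two steps.
\end{theorem}

In particular, the number of steps is bounded whenever $Cn/L\ge n^c$. Condition~\eqref{eq:drift} can be verified from the trace alone, with no assumption on the structure of $\Lambda$.

\begin{corollary}\label{cor:trace}
Assume \eqref{eq:stand}.
\begin{enumerate}
\item[(i)] For any $\Lambda$, condition \eqref{eq:drift} holds for all $D^0\in\DSM$ with $\tr(D^0)\ge(1+2\epsilon)\tau n+L/C$.
\item[(ii)] If $\Lambda=ww^T$ with $w\ge0$, it holds for all $D^0\in\DSM$ with $\tr(D^0)\ge L/C$.
\item[(iii)] For any $\Lambda$, it holds with probability $1-O(n^{-2})$ for $D^0=\Pi D\Pi^T$, where $D\in\DSM$ is fixed, $\tr(D)\ge2L/C$, and $\Pi$ is uniform on $\PM$.
\end{enumerate}
\end{corollary}

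Part (ii) covers the Chung--Lu model, and part (iii) covers the uniformly random errors of \cite{LS,YXL}. In part (i) we have $\tau n\le np^2/(2C)$. Thus for $np^2\le\log n$ and bounded $\kappa$, the homogeneous bound $O(\psi/C)$ holds for every $\Lambda$, even with adversarial errors.

\begin{remark}\label{rem:compare}
The main theorem of \cite{FSL} assumes $\Ex\tr(APB(Q-Q'))\ge C\tr(P)\tr(Q-Q')$ whenever $\tr(P)\ge t_0$, $Q$ is near $I$ and $\tr(Q')<\tr(Q)$. For $p\le1/2$ their threshold satisfies $t_0\ge3pn^{1/2+\delta}/C^2$. Taking $Q=I$ and using \eqref{eq:mean} below gives $\gamma(P)\ge C\tr(P)-5$, which passes to convex combinations. If $t_0\le n$, then $p\ge C\ge n^{-1/2+\delta}$ and $\kappa^2\le4p^2/C^2\le2p\sqrt n$. Hence $L$ and $K(\psi+\kappa)/C$ are $O(p\sqrt{n\log n}/C)=o(Ct_0)$, and Theorem~\ref{thm:het} contains their two-step conclusion for large $n$.

Their assumption fails in a symmetric two-block model with fixed $\Delta>0$. Take $P=I$, let $Q$ exchange $k$ vertices of each block, and let $Q'$ cycle $2k+1$ vertices within one block. The expectation is at most $n-k\Delta^2n+O(k)$, which is negative for a large constant $k$.

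We do not retain the failure probability $\exp\{-\Theta(n^{2-\delta}\log n)\}$ stated in \cite{FSL} for fixed parameters, because it is unattainable for $r<1$. With probability $e^{-O(n)}$ we have $A_1=B_2=0$ and $A_2=B_1=(0,0,1,\dots,1)^T$. On that event the transposition $(1\,2)$ beats $I$ in every assignment step.
\end{remark}

Our proof borrows two ideas from \cite{FSL}: a union bound over pairs of permutations that is extended by linearity (see also \cite{Relax}), and separate arguments for the direction and the size of a step. The new ingredient is Lemma~\ref{lem:main}. It isolates the fluctuations of the intersection graph $A\circ B$ and bounds the rest of $g-\bar g$ by a multiple of $\psi(\ell(D)+\ell(E))$. This bound is affine in each argument, so it holds on all of $\DSM$. It also vanishes at the truth, so it yields a contraction. The intersection graph is controlled through its degrees and its spectrum, which lets us reach the connectivity threshold.

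\subsection{Local maxima}

The proof of Theorem~\ref{thm:het} shows that no $D\ne I$ satisfying \eqref{eq:drift} is a local maximum of $f$. The next result shows that the term $\tau n$ in Corollary~\ref{cor:trace}(i) cannot be reduced.

\begin{theorem}\label{thm:trap}
Let $0<\Delta<p<1$ and $0<C\le\min\{p(1-p),(p-\Delta)(1-p+\Delta)\}$, and suppose $\Delta^2n\ge K\psi$. Let $0\le t\le(1-\epsilon)\tau n$ be an integer with $n-t$ even. There are $\Lambda\in\{p-\Delta,p\}^{n\times n}$, $R$ with $S=CJ$, and $P\in\PM$ with $\tr(P)=t$ for which the following holds. With probability $1-O(n^{-2})$, $P$ is a strict local maximum of $f$ on $\DSM$, and FAQ started at $P$ never moves.
\end{theorem}

If $\kappa=O(1)$ and $\Delta^2n/\psi\to\infty$, then \eqref{eq:stand} holds for large $n$ and $L/C=o(\tau n)$. The trace that guarantees convergence for all models and all starts is then
\[
(1+o(1))\,\frac{\Delta^2}{\Delta^2+2C}\,n .
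\]
When $\Delta$ and $C$ are of order $p$, this covers every density $p\gg\sqrt{\log n/n}$. For example, with edge probabilities in $[0.1,0.5]$ and covariances at least $0.045$, the threshold is $64\%$ of the vertices. In particular, the $n^{1/2+\delta}$ guarantee of \cite{FSL} becomes false if its drift assumption is simply dropped.

\subsection{Diffuse seeds}

A start that spreads its mass over many entries averages out noise. For $D\in\DSM$ put
\[
\nu(D)=p\|D\|_F\sqrt{\log n}+p\log n+\|D\|_{\max}\log^2n .
\]
In a \emph{latent position model}, $X_1,\dots,X_n$ are i.i.d., $\Lambda_{ij}=w(X_i,X_j)$ and $R_{ij}=\rho(X_i,X_j)$, where $w$ and $\rho$ are symmetric measurable functions into $[0,1]$. There we take $p=\sup w$ and $C=\inf\rho w(1-w)$.

\begin{theorem}\label{thm:log}
Let $D^0\in\DSM$ be fixed, with $C\tr(D^0)\ge K\nu(D^0)$. Suppose that either
\begin{enumerate}
\item[(a)] $D^0$ is positive semidefinite and $\Lambda,R$ are arbitrary, or
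\item[(b)] $D^0$ is arbitrary and the graphs follow a latent position model.
\end{enumerate}
Then with probability $1-O(n^{-2})$, FAQ converges in one step.
\end{theorem}

For a partition start, the trace condition holds as soon as
\[
s\ge\Big(\frac{3Kp}{\beta C}\Big)^2\log n\qquad\text{and}\qquad \beta Cn\ge3K\log^2n .
\]
So if $p/C$ is bounded, a trace of order $\log n$ suffices down to degrees of order $\log^2n$. Part (a) applies to any correct partition, however it is aligned with $\Lambda$, and so covers the kinds of models and starts simulated in \cite{FSL}. Part (b) allows any fixed fraction $1-\beta<1$ of wrong labels. Comparing vertices by their degrees into corresponding classes is an idea that also appears in \cite{MRT21}.

\section{Discussion}

The number of correct matches that FAQ needs depends on how the errors are placed. Adversarial errors can exploit a symmetry of $\Lambda$, and the worst case costs a trace of $\tau n$. Randomly placed errors cost only the noise term $L/C$, and diffuse starts can succeed with logarithmic trace. None of these guarantees requires centering the graphs or estimating $\Lambda$.

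Our converse concerns only the term $\tau n$, and it is a worst case over $\Lambda$. We have not shown that the noise term or its dependence on $\kappa$ is optimal. For starts that are independent of the graphs, later iterations may also succeed below the bounds proved here.

\appendix

\section{Propositions}

The constants $K_1,K_2,K_3$ and those implicit in $O(\cdot)$ do not depend on $K$. Besides the Chernoff, Bernstein and Azuma inequalities, we use three published results.

\begin{proposition}\label{prop:cited}
There is an absolute constant $K_1$ for which the following hold.
\begin{enumerate}
\item[(i)] \cite[Theorem 5.2]{LR} Let $M$ be the adjacency matrix of a graph with independent edges, and let $d\ge\max\{\log n,\,n\max_{ij}\Ex M_{ij}\}$. Then $\|M-\Ex M\|\le K_1\sqrt d$ with probability at least $1-n^{-2}$.
\item[(ii)] \cite{dec} Let $(Z_u)$ be independent, let $(Z'_u)$ be an independent copy, and let $F_{uv}$ be real measurable functions. Then for $t>0$,
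\[
\Pr\Big[\Big|\sum_{u\ne v}F_{uv}(Z_u,Z_v)\Big|\ge K_1t\Big]\le K_1\Pr\Big[\Big|\sum_{u\ne v}F_{uv}(Z_u,Z'_v)\Big|\ge t\Big].
\]
\item[(iii)] (Talagrand's inequality \cite{Mas}) Let $y$ be a sum of independent centered vectors of Euclidean norm at most $b$, with $\|\mathrm{Cov}(y)\|\le v$. Then $\|y\|_2\le K_1(\Ex\|y\|_2+\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.
\end{enumerate}
\end{proposition}

The next bound is an instance of Janson's coloring method \cite{Jan}, which is applied to common-neighbor counts in \cite{YXL}.

\begin{proposition}\label{prop:tail}
Let $\sigma,\pi$ be permutations, let $\mathcal I\subset\{1,\dots,n\}^2$, and let $T=\sum_{(i,j)\in\mathcal I}A_{ij}B_{\sigma(i)\pi(j)}$. If $\Ex T\le\mu$, then $\Pr[|T-\Ex T|\ge t]\le2\exp\{-\mu h(t/\mu)/7\}$.
\end{proposition}
\begin{proof}
Each term involves at most two unordered vertex pairs, and each pair occurs in at most four terms. So each term shares a pair with at most six others. Greedy coloring writes $T=T_1+\dots+T_7$, where each $T_c$ is a sum of independent Bernoulli variables. By H\"older's inequality,
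\[
\Ex e^{\lambda(T-\Ex T)}\le\prod_{c}\big(\Ex e^{7\lambda(T_c-\Ex T_c)}\big)^{1/7}\le\exp\Big\{\frac\mu7\big(e^{7|\lambda|}-1-7|\lambda|\big)\Big\}.
\]
Apply Markov's inequality with $7\lambda=\pm\log(1+t/\mu)$.
\end{proof}

We also need two deterministic facts.

\begin{proposition}\label{prop:det}
For all $D,E\in\DSM$,
\[
-\tfrac12\Delta^2\ell(D)\ell(E)\le\tr\big(\Lambda D\Lambda(I-E)^T\big)\le\tfrac12\Delta^2n\,\ell(E).
\]
Moreover, $\tr(N(I-Q)^T)\ge0$ for every positive semidefinite $N$ and every $Q\in\PM$.
\end{proposition}
\begin{proof}
The three expressions in the display are affine in each of $D$ and $E$, so we may assume that $D$ and $E$ represent permutations $\pi$ and $\sigma$. Permuting rows preserves the Frobenius norm. Hence the middle expression equals
\[
\sum_{i,j}\Lambda_{ij}\big(\Lambda_{i\pi(j)}-\Lambda_{\sigma(i)\pi(j)}\big)
=\frac12\sum_{i:\sigma(i)\ne i}\sum_j\Big[(\Lambda_{ij}-\Lambda_{\sigma(i)\pi(j)})^2-(\Lambda_{ij}-\Lambda_{i\pi(j)})^2\Big].
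\]
Both squares lie in $[0,\Delta^2]$, and the second vanishes when $\pi(j)=j$. This proves the display. For the last claim, $\tr(N(I-Q)^T)=\frac12\tr((I-Q)N(I-Q)^T)$.
\end{proof}

\section{Main Lemma}

Let $W=A\circ B-\Ex[A\circ B]$ and $x(E)=\one-\diag(E)$. The entries of $x(E)$ lie in $[0,1]$ and sum to $\ell(E)$, so $\|x(E)\|_2^2\le\ell(E)$. Likewise $\|\diag(D)\|_2^2\le\tr(D)$.

\begin{lemma}\label{lem:main}
With probability $1-O(n^{-2})$, for all $D,E\in\DSM$,
\[
\big|g(D,E)-\bar g(D,E)-x(E)^TW\diag(D)\big|\le62\,\psi\,\big(\ell(D)+\ell(E)\big).
\]
\end{lemma}
\begin{proof}
The quantity inside the absolute value and the bound are affine in each argument. It therefore suffices to treat $D=P$ and $E=Q$, representing permutations $\pi$ and $\sigma$. Let $U$ and $V$ be the sets moved by $\pi$ and $\sigma$, with sizes $m$ and $k$. The case $k=0$ is trivial. Otherwise write
\[
g(P,Q)=\sum_{i\in V,\,j\notin U}A_{ij}B_{ij}+\sum_{i\in V,\,j\in U}A_{ij}B_{i\pi(j)}-\sum_{i\in V}\sum_jA_{ij}B_{\sigma(i)\pi(j)} .
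\]
The two factors of a term are independent throughout the second sum, and in the third sum unless $j=\sigma(i)$.

Fix $i\in V$. Each term has the mean prescribed by $\bar g$, except when $j\in\{i,\pi^{-1}(i)\}$ in the first two sums and when $j\in\{i,\pi^{-1}(\sigma(i)),\sigma(i)\}$ in the third. Each exception contributes an error of at most $1$. Thus
\begin{equation}\label{eq:mean}
|\Ex g(P,Q)-\bar g(P,Q)|\le5k .
\end{equation}

The first sum differs from its mean by exactly $x(Q)^TW\diag(P)$. The $k$ terms of the third sum with $j=\sigma(i)$ differ from their mean by at most $k$ in total. The second sum and the rest of the third each have mean at most $\mu=(k+m)np^2$. Apply Proposition~\ref{prop:tail} to each with $t=28(k+m)\psi$. By convexity $h(28x)\ge28h(x)$, so \eqref{eq:psi} bounds each failure probability by $2n^{-4(k+m)}$.

There are at most $n^{k+m}$ pairs $(P,Q)$ with given $k$ and $m$, and $\sum_{k\ge2,\,m\ge0}4n^{-3(k+m)}=O(n^{-2})$. Outside these events the total error is at most $6k+56(k+m)\psi\le62(k+m)\psi$.
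\end{proof}

\section{Uniform Bound}

In this section we assume \eqref{eq:stand} and prove Theorems~\ref{thm:hom} and~\ref{thm:het} and Corollary~\ref{cor:trace}. Choose $a=a(\epsilon)\in(0,1/4)$ so that $(1+\epsilon)(1-2a+2a\log(2a))\ge1+\epsilon/2$. Put $s_i=\sum_{j\ne i}S_{ij}$ and $d=n(p^2+\kappa C)$.

\subsection{The intersection graph}

\begin{lemma}\label{lem:inter}
With probability $1-O(n^{-\epsilon/2})$, we have $\|W\|\le K_1\sqrt d$ and $-(1-a)s_i\le(W\one)_i\le6s_i$ for all $i$.
\end{lemma}
\begin{proof}
The norm bound is Proposition~\ref{prop:cited}(i), since $\Ex A_{ij}B_{ij}\le d/n$ and $d\ge s_i\ge\log n$.

The degree of $i$ in $A\circ B$ is a sum of independent Bernoulli variables with mean $u_i+s_i$, where $u_i=\sum_{j\ne i}\Lambda_{ij}^2\le np^2$. Its deviation from the mean is $(W\one)_i$. From $s_i\ge Cn/2\ge K\psi/2$ and \eqref{eq:psib} we get
\[
u_i\le\frac{2s_i^2}{K^2\log n}.
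\]
Bernstein's inequality gives $\Pr[(W\one)_i>6s_i]\le\exp\{-36s_i^2/(2u_i+6s_i)\}\le n^{-3}$.

If $s_i\ge48\log n$, then $\Pr[(W\one)_i<-s_i/2]\le\exp\{-s_i^2/(8u_i+8s_i)\}\le n^{-3}$. If $s_i<48\log n$, then $u_i\le96s_i/K^2\le as_i$. In that case $(W\one)_i<-(1-a)s_i$ forces the degree below $2a$ times its mean. By the Chernoff bound, this has probability at most $\exp\{-s_i(1-2a+2a\log(2a))\}\le n^{-1-\epsilon/2}$. A union bound over $i$ finishes the proof.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:main} and~\ref{lem:inter}, so the analysis of FAQ is deterministic. Set
\[
\phi=\psi+\sqrt{\kappa Cn},\qquad \omega=\sqrt{L/(Cn)}\le1,\qquad \eta=\frac a{80\kappa},\qquad K_2=62+K_1 .
\]
By \eqref{eq:psib}, $\sqrt d\le\phi$. Since $\kappa\psi\le L/K$ and $\kappa^3\le L/K$, for large $K$ we have
\begin{equation}\label{eq:phi}
\phi\le\frac{2\omega Cn}{\kappa\sqrt K}\qquad\text{and hence}\qquad K_2\phi\le\frac{a\eta\omega}8\,Cn .
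\end{equation}

Let $D,E\in\DSM$, $m=\ell(D)$ and $k=\ell(E)$. By Lemma~\ref{lem:main}, $g(D,E)$ is within $62\psi(k+m)$ of
\[
\tr\big(\Lambda D\Lambda(I-E)^T\big)+x(E)^T(S+W)\one-x(E)^TSx(D)-x(E)^TWx(D).
\]
By Lemma~\ref{lem:inter}, the entries of $(S+W)\one$ lie in $[aCn/2,\,7\kappa Cn]$, and $|x(E)^TWx(D)|\le K_1\phi\sqrt{km}$. Also $0\le x(E)^TSx(D)\le km\max_{ij}S_{ij}$. Together with Proposition~\ref{prop:det}, this gives
\begin{equation}\label{eq:local}
\big(\tfrac12aCn-\kappa Cm\big)k-K_2\phi(k+m)\ \le\ g(D,E)\ \le\ 8\kappa Cnk+K_2\phi(k+m).
\end{equation}

\subsection{Step Direction}

\begin{proposition}\label{prop:dir}
Let $Q$ be a search direction at $D\in\DSM$.
\begin{enumerate}
\item[(i)] If $\ell(D)\le\eta n$, then $\ell(Q)\le\eta\omega\,\ell(D)/2$.
\item[(ii)] If $D$ satisfies \eqref{eq:drift}, then $\ell(Q)\le\eta\,\ell(D)$ and $\ell(Q)\le2K_3n(\psi+\kappa)/\gamma(D)$, where $K_3$ depends only on $\epsilon$.
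\end{enumerate}
\end{proposition}
\begin{proof}
Write $m=\ell(D)$ and $k=\ell(Q)$, and recall that $g(D,Q)\le0$. If $m\le\eta n$, then \eqref{eq:local} and \eqref{eq:phi} give
\[
\tfrac14aCn\,k\le\big(\tfrac12aCn-\kappa Cm-K_2\phi\big)k\le K_2\phi\,m\le\tfrac18a\eta\omega Cn\,m,
\]
which is (i).

For (ii), write $\gamma=\gamma(D)$. Lemmas~\ref{lem:main} and~\ref{lem:inter} and the inequality of arithmetic and geometric means give
\[
\gamma k\le62\psi(k+m)+K_1\sqrt{dk\tr(D)}\le62\psi(k+m)+\frac{\epsilon C\tr(D)}2\,k+\frac{K_1^2d}{2\epsilon C}.
\]
By \eqref{eq:drift}, the terms on the right that contain $k$ add up to at most $3\gamma k/4$. So, with $K_3=248+2K_1^2/\epsilon$,
\begin{equation}\label{eq:first}
\gamma k\le K_3(\psi m+d/C).
\end{equation}
Since $np^2\le\psi^2\le\psi Cn$, we have $d/C\le n(\psi+\kappa)$. This proves the second bound in (ii).

It remains to show $k\le\eta m$. For $m\le\eta n$ this follows from (i). For $m\ge n/2$, the second bound and $\gamma\ge L$ give $k\le4K_3m/(K\kappa)\le\eta m$. For $\eta n<m<n/2$, we have both $\gamma\ge L$ and $\gamma\ge\epsilon Cn/2$. Then \eqref{eq:first}, $d\le\phi^2$ and \eqref{eq:phi} give
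\[
k\le\frac{K_3m}{K\kappa}+\frac{8K_3n}{\epsilon K\kappa^2}\le\frac{\eta m}2+\frac{\eta^2n}2\le\eta m .\qedhere
\]
\end{proof}

\subsection{Step Size}

\begin{proposition}\label{prop:size}
Let $Q$ be a search direction at $D\ne I$ with $\ell(Q)\le\eta\,\ell(D)$. Then $f$ is strictly increasing on the segment from $D$ to $Q$, so the next iterate is $Q$.
\end{proposition}
\begin{proof}
Let $q(\alpha)=f(D+\alpha(Q-D))$. Its derivative is affine in $\alpha$, and the symmetry of $A$ and $B$ gives
\begin{equation}\label{eq:line}
q'(0)=2\tr\big(ADB(Q-D)^T\big)\ge0,\qquad q'(1)=2\big(g(Q,D)-g(Q,Q)\big).
\end{equation}
Let $m=\ell(D)>0$. Use the lower bound in \eqref{eq:local} for $g(Q,D)$ and the upper bound for $g(Q,Q)$:
\[
g(Q,D)-g(Q,Q)\ge\Big(\frac12-\frac1{80}-\frac1{10}\Big)aCn\,m-4K_2\phi\,m .
\]
This is positive by \eqref{eq:phi}. Hence $q'>0$ on $(0,1]$.
\end{proof}

\subsection{Convergence}

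\begin{proof}[Proof of Theorem~\ref{thm:het}]
By Proposition~\ref{prop:dir}(i), the only search direction at $I$ is $I$, so FAQ stays there once it arrives. By Propositions~\ref{prop:dir}(ii) and~\ref{prop:size}, $D^1$ is a permutation matrix with $\ell(D^1)\le\eta n$. Propositions~\ref{prop:dir}(i) and~\ref{prop:size} then show inductively that $D^{1+j}$ is a permutation matrix with $\ell(D^{1+j})\le(\omega/2)^j\eta n$. This is below $1$ once $j\ge\log n/\log(2/\omega)=2\log n/\log(4Cn/L)$, which gives the step count.

Now suppose $\gamma(D^0)\ge K(\psi+\kappa)/C$. Proposition~\ref{prop:dir}(ii) gives $\ell(D^1)\le2K_3Cn/K<aCn/8$. For permutation matrices,
\[
g(P,Q)=\sum_{i,j}A_{ij}\big(B_{i\pi(j)}-B_{\sigma(i)\pi(j)}\big).
\]
Replacing $P$ by $I$ alters at most $\ell(P)\ell(Q)$ terms, each by at most $2$. Also $g(I,Q)\ge aCn\,\ell(Q)/4$ by \eqref{eq:local} and \eqref{eq:phi}. Hence $g(D^1,Q)>0$ for all $Q\ne I$. The second search direction is therefore $I$, and $D^2=I$.
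\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Here $\kappa=1$ and $\gamma(D)=C\tr(D)$. Take $K$ to be twice the constant of Theorem~\ref{thm:het}, so that $L\le K\psi$. If some $D^0$ has $\tr(D^0)\ge K\psi/C$, then $Cn\ge L$, and both claims follow from Theorem~\ref{thm:het}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
The second term of $\bar g(D^0,Q)$ is at least $C\tr(D^0)\ell(Q)$, so only the first term needs attention.

(i) Proposition~\ref{prop:det} gives
\[
\gamma(D^0)\ge C\tr(D^0)-\tfrac12\Delta^2\ell(D^0)=\big(C+\tfrac12\Delta^2\big)\big(\tr(D^0)-\tau n\big).
\]
The last factor is at least $L/C$, and at least $\frac{2\epsilon}{1+2\epsilon}\tr(D^0)\ge\epsilon\tr(D^0)$.

(ii) The matrix $\Lambda D^0\Lambda=(w^TD^0w)ww^T$ is positive semidefinite, so $\gamma(D^0)\ge C\tr(D^0)$ by Proposition~\ref{prop:det}.

(iii) We have $\Ex D^0=\beta I+(1-\beta)J/n$ with $\beta=(\tr(D)-1)/(n-1)\in[0,1]$. So $\Lambda(\Ex D^0)\Lambda$ is positive semidefinite. The $(i,j)$ entry of $\Lambda D^0\Lambda$ is $\sum_{u,v}\Lambda_{i\pi(u)}D_{uv}\Lambda_{\pi(v)j}$ for a uniform permutation $\pi$. Exchanging two values of $\pi$ changes it by at most $4p^2$, so the martingale that reveals $\pi(1),\pi(2),\dots$ has increments at most $4p^2$. By Azuma's inequality, with probability $1-O(n^{-2})$ every entry is within $12p^2\sqrt{n\log n}$ of its mean. Then Proposition~\ref{prop:det} and \eqref{eq:psib} give $\gamma(D^0)\ge C\tr(D)-17\psi\ge C\tr(D)/2\ge L$.
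\end{proof}

\section{A Spurious Local Maximum}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We construct a $\Lambda$ that is invariant under an involution with $t$ fixed points and whose rows are far apart. The hypothesis implies $n\ge K$, so $n$ is large.

Split the vertices into $t$ singletons and $(n-t)/2$ pairs, and let $c(i)$ be the cell containing $i$. Let $\pi$ exchange the members of each pair, and let $P$ represent $\pi$. Give the two members of each pair opposite signs $z_i$. For a symmetric $\pm1$ matrix $\Theta$ indexed by the cells, put
\[
\Sigma_{ij}=\begin{cases}z_iz_j\Theta_{c(i)c(j)}&\text{if $\pi$ moves both $i$ and $j$,}\\ \Theta_{c(i)c(j)}&\text{otherwise.}\end{cases}
\]
Then $\Sigma_{\pi(i)\pi(j)}=\Sigma_{ij}$, and the two rows belonging to a pair differ in exactly $n-t$ places.

There are at least $n/2$ cells. Take $\Theta$ uniformly at random, fix two rows from different cells, and pick one column from each of the remaining cells. The rows differ in these columns independently with probability $1/2$. By the Chernoff bound and a union bound, some $\Theta$ makes any two rows from different cells differ in at least $n/8$ places. Fix this $\Theta$, and set
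\[
\Lambda=(p-\Delta/2)J+\Delta\Sigma/2,\qquad R_{ij}=\frac{C}{\Lambda_{ij}(1-\Lambda_{ij})}.
\]

Let $G=APB$, so that $G_{il}=\sum_jA_{ij}B_{l\pi(j)}$, and let
\[
\bar G_{il}=\Lambda_i^T\Lambda_{\pi(l)}+Ct\,1\{i=l\}.
\]
Since $\Lambda_{l\pi(j)}=\Lambda_{\pi(l)j}$, the count leading to \eqref{eq:mean} gives $|\Ex G_{il}-\bar G_{il}|\le3$. Without its term $j=l$, the sum $G_{il}$ has mean at most $np^2+Ct\le2np^2$, because $Ct\le C\tau n\le\Delta^2n/2$. Apply Proposition~\ref{prop:tail} with $\mu=2np^2$ and deviation $28\psi$. With probability $1-O(n^{-2})$ we obtain $\|G-\bar G\|_{\max}\le32\psi$.

For any permutation $\sigma\ne\pi$,
\[
\sum_i\big(\bar G_{i\pi(i)}-\bar G_{i\sigma(i)}\big)\ge\sum_{i:\sigma(i)\ne\pi(i)}\Big(\tfrac12\|\Lambda_i-\Lambda_{\pi(\sigma(i))}\|_2^2-Ct\,1\{\sigma(i)=i\}\Big).
\]
If $\sigma(i)=i$, the summand equals $\frac12\Delta^2(n-t)-Ct\ge\frac12\epsilon\Delta^2n$. Otherwise $\pi(\sigma(i))$ lies outside the cell of $i$, and the summand is at least $\Delta^2n/16$. Both values exceed $64\psi$ for large $K$.

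So $P$ is the only search direction at $P$, and FAQ does not move. Since $\DSM$ is a polytope, there is then a $c>0$ with $\tr(G(D-P)^T)\le-c\|D-P\|_F$ for all $D\in\DSM$. The remainder $f(D)-f(P)-2\tr(G(D-P)^T)$ is quadratic in $D-P$, so $P$ is a strict local maximum.
\end{proof}

\section{In one step}

We first bound a bilinear form in sparse Bernoulli vectors.

\begin{proposition}\label{prop:bil}
Let $D\in\DSM$. Let $(Y_u,Y_u')$, $u=1,\dots,n$, be independent pairs of Bernoulli variables with means at most $p$ and covariances $c_u$, where $|c_u|\le p^2+e_u$ and $e_u\ge0$. Put $\xi=Y-\Ex Y$ and $\zeta=Y'-\Ex Y'$. With probability $1-O(n^{-4})$, we have $\|D\zeta\|_\infty+\|D^T\xi\|_\infty=O(\nu(D))$ and
\[
\Big|\xi^TD\zeta-\sum_uD_{uu}c_u\Big|\le\frac14\sum_uD_{uu}e_u+O(\nu(D)).
\]
\end{proposition}
\begin{proof}
Let $\delta=\|D\|_{\max}$. Each estimate below fails with probability $O(n^{-4})$. Every row and column of $D$ has squared norm at most $\delta$. Bernstein's inequality therefore bounds $\|D\zeta\|_\infty$ and $\|D^T\xi\|_\infty$ by $O(\sqrt{p\delta\log n}+\delta\log n)=O(\nu(D))$.

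For the diagonal part, the identity $\xi_u^2=(1-2\Ex Y_u)\xi_u+\mathrm{Var}(Y_u)$ and its analogue for $\zeta_u$ give $\Ex\xi_u^2\zeta_u^2\le p^2+|c_u|$. So $\sum_uD_{uu}\xi_u\zeta_u$ has variance at most $2p^2\|D\|_F^2+\delta\sum_uD_{uu}e_u$, and its terms are bounded by $\delta$. By Bernstein's inequality and the inequality of arithmetic and geometric means, it is within $\frac14\sum_uD_{uu}e_u+O(\nu(D))$ of its mean $\sum_uD_{uu}c_u$.

Let $D'$ be the off-diagonal part of $D$. By Proposition~\ref{prop:cited}(ii), it suffices to bound $\xi^Ty$, where $y=D'\zeta'$ and $\zeta'$ is a copy of $\zeta$ independent of $\xi$. As above, $\|y\|_\infty=O(\sqrt{p\delta\log n}+\delta\log n)$. The vector $y$ is a sum of independent centered vectors of norm at most $\sqrt\delta$. Moreover $\Ex\|y\|_2^2\le p\|D\|_F^2$ and $\|\mathrm{Cov}(y)\|\le p\|D'\|^2\le p$. Proposition~\ref{prop:cited}(iii) gives
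\[
\|y\|_2=O\big(\sqrt p\,\|D\|_F+\sqrt{p\log n}+\sqrt\delta\log n\big).
\]
Conditionally on $y$, Bernstein's inequality gives $|\xi^Ty|=O(\sqrt{p\log n}\,\|y\|_2+\|y\|_\infty\log n)$. This is $O(\nu(D))$, because $\sqrt{p\delta}\log^{3/2}n\le p\log n+\delta\log^2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Write $D=D^0$ and $\nu=\nu(D)$. To treat the two cases together, we define vectors $b_i\in[0,p]^n$, positive semidefinite matrices $H$ and $N$, and numbers $e_{iu}\ge C$. In case (a), let $b_i=\Lambda_i$, $H=D$, $N=0$ and $e_{iu}=S_{iu}$. In case (b), let $X$ be a fresh latent position, let $H=J/n$, and let
\[
b_i=\Ex_X[w(X_i,X)]\,\one,\qquad N_{ij}=\mathrm{Cov}_X\big(w(X_i,X),w(X_j,X)\big),\qquad e_{iu}=\Ex_X\big[(\rho w(1-w))(X_i,X)\big].
\]
In both cases $H\in\DSM$, $H^2\preceq H$, $Db_i=D^Tb_i=Hb_i$ and $|N_{ij}|\le p^2$.

Fix $i$ and $j$, possibly equal, and in case (b) condition on $X_i$ and $X_j$. The pairs $(A_{iu},B_{ju})$ with $u\notin\{i,j\}$ are independent. Their means are $(b_i)_u$ and $(b_j)_u$, and their covariance is $N_{ij}+e_{iu}1\{i=j\}$. Put $\xi_i=A_i-b_i$ and $\zeta_j=B_j-b_j$, and apply Proposition~\ref{prop:bil} with coordinates $i$ and $j$ set to zero. By the sup-norm bounds in that proposition, restoring these coordinates changes the bilinear form by $O(\nu)$. Hence, with probability $1-O(n^{-2})$, for all $i\ne j$,
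\begin{equation}\label{eq:quad}
\xi_i^TD\zeta_i\ge\big(N_{ii}+\tfrac34C\big)\tr(D)-O(\nu),\qquad \xi_i^TD\zeta_j\le N_{ij}\tr(D)+O(\nu).
\end{equation}

Next let $v_{ij}=b_i-b_j$. Then $\|Hv_{ij}\|_\infty\le p$ and $\|Hv_{ij}\|_2^2\le v_{ij}^THv_{ij}$. Coordinates $i$ and $j$ contribute at most $2p$ to each of $\xi_i^THv_{ij}$ and $\zeta_j^THv_{ij}$. Applying Bernstein's inequality to the other coordinates gives, with probability $1-O(n^{-2})$ and for all $i\ne j$,
\begin{equation}\label{eq:lin}
|\xi_i^THv_{ij}|+|\zeta_j^THv_{ij}|=O\Big(\sqrt{p\,v_{ij}^THv_{ij}\log n}+p\log n\Big)\le\tfrac12v_{ij}^THv_{ij}+O(\nu).
\end{equation}

Now
\[
(ADB)_{ij}=b_i^THb_j+\xi_i^THb_j+b_i^TH\zeta_j+\xi_i^TD\zeta_j .
\]
Let $Q\ne I$ represent $\sigma$. Summing over the vertices that it moves, reindexing the terms $b_i^TH\zeta_i$, and writing $j=\sigma(i)$, we get
\[
g(D,Q)=\sum_{i:\sigma(i)\ne i}\Big[\tfrac12v_{ij}^THv_{ij}+\xi_i^THv_{ij}-\zeta_j^THv_{ij}+\xi_i^TD\zeta_i-\xi_i^TD\zeta_j\Big].
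\]
By \eqref{eq:quad}, \eqref{eq:lin} and Proposition~\ref{prop:det},
\[
g(D,Q)\ge\tr(D)\tr\big(N(I-Q)^T\big)+\ell(Q)\big(\tfrac34C\tr(D)-O(\nu)\big)>0 .
\]
So $I$ is the only search direction at $D$.

Finally, $\tr(D)\le\min\{n,\sqrt n\,\|D\|_F,\,n\|D\|_{\max}\}$, which gives $\nu(I)/n\le\nu(D)/\tr(D)\le C/K$. The argument above thus applies to $I$ in place of $D$. With probability $1-O(n^{-2})$ we have $g(I,Q)>0$ for all $Q\ne I$, so FAQ stays at $I$ once there. By linearity $g(I,D)>0$ if $D\ne I$. Equation~\eqref{eq:line} with $Q=I$ then gives $q'(0)\ge0$ and $q'(1)>0$, so $D^1=I$.
\end{proof}

\end{document}
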